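# The Cost of Unmodeled Censoring When Only the Conditional Quantiles Are Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a conditional survival function whose quantile curves lie in a ball of a reproducing kernel Hilbert space. Nothing else is assumed about the survival time, which may have atoms and gaps. Censoring is conditionally independent and the probability of complete follow-up is bounded below, but the censoring law may depend on the covariates arbitrarily. We measure its concentration in time by the $L^p$ norm of its conditional density. For Sobolev quantile curves of order $s$ in $d$ variables, with $d/2<s\le d$ and a regular design, the minimax integrated squared error inside the follow-up period has order
$$n^{-2s/(2s+d)}+n^{-2(1-1/p)s/d},$$
up to logarithmic factors when $s=d$ or $p=1+d/(2s)$. Thus unmodeled censoring changes the exponent exactly when $p<1+d/(2s)$. For $p\ge2$ we construct a polynomial-time kernel estimator that attains the uncensored rate for every $s>d/2$ and every design, without estimating the censoring distribution. Our estimator for $p<2$ is not computationally efficient.

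*Key words and phrases:* Censored kernel quantile regression; Conditional survival function; Minimax rate; Redistribution of mass.

## 1 Introduction

The estimator of Kaplan and Meier (1958) needs neither a model for the censoring nor a density for the survival time. Both properties are hard to keep when covariates are present.

Let $T$ be a survival time, $C$ a censoring time and $\mathbf x$ a covariate. The object of interest is the conditional survival function (CSF) $S(t|\mathbf x)=P(T>t|\mathbf x)$. A flexible alternative to proportional hazards and accelerated failure time models is to restrict only the quantile curves
$$Q_\tau(\mathbf x)=\inf\{t:P(T\le t|\mathbf x)\ge\tau\}.$$
Shin, Zhang and Wu (2017) fit these curves in a reproducing kernel Hilbert space (RKHS), invert them to estimate the CSF, and assess the result by its root integrated squared error. They use inverse censoring probability weights. Their theory assumes a uniformly consistent estimator of the conditional censoring law and gives no rate. This raises a basic question: how well can smooth quantile curves determine the CSF from data if no such estimator is available?

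Existing methods rely on further structure. Local Kaplan–Meier methods use smoothness of both conditional laws in $\mathbf x$ (Dabrowska (1989); Wang and Wang (2009); Chen (2019)). Hazard regression avoids a censoring model but needs a regular hazard (Comte, Gaïffas and Guilloux (2011)). The linear quantile methods of Portnoy (2003) and Peng and Huang (2008) also avoid a censoring model. For the latter approach, He, Pan, Tan and Zhou (2022) obtain finite-sample bounds when the densities are Lipschitz and bounded above and below. Without censoring, the fast rates of Steinwart and Christmann (2011) require enough mass near the target quantile, while Madrid Padilla, Madrid Padilla and Chatterjee (2025) impose their structure on the distribution function. Under quantile smoothness alone, a hazard rate need not exist, and $S(t|\mathbf x)$ can be discontinuous in both arguments.

In this article we show that the answer depends on the concentration of the censoring law in time, and requires no regularity in $\mathbf x$. Under the follow-up condition of Section 2, we prove the following.

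* If the censoring densities are bounded in $L^2$, a polynomial-time estimator attains the uncensored minimax rate over Sobolev balls of every order $s>d/2$.
* If they are bounded in $L^p$, $d/2<s\le d$, and the design is a regular grid, the minimax exponent has a phase transition at $p=1+d/(2s)$. We find it on both sides.
* If $p=1$, no estimator is uniformly consistent, however large $s$ is.

The main difficulty is feedback. Without a censoring model, a censored subject must be handled with the current estimate of the CSF, so errors at early times bias the fit at later times. We make this feedback a contraction by transforming time. Quantiles are equivariant, so their smoothness survives the transformation.

Several ingredients are borrowed. Our residual uses the redistribution of mass of Efron (1967) and Portnoy (2003), together with rearrangement (Chernozhukov, Fernández-Val and Galichon (2010)). The transformation plays the role of the weighted norm of Bielecki (1956). The kernel recursion is an online Newton step (Hazan, Agarwal and Kale (2007); Calandriello, Lazaric and Valko (2017)), to which we add curvature weights computed from the fitted quantiles. The estimator for $p<2$ uses defensive forecasting (Vovk, Takemura and Shafer (2005)). The lower bound hides dependent censoring (Tsiatis (1975)) in an unresolved covariate, in the spirit of Robins and Ritov (1997).

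Section 2 introduces the residuals. Section 3 gives the kernel estimator and the main theorems, and Section 4 the estimator for $p<2$. Additional issues and a discussion follow in Sections 5 and 6. All proofs are in the *supplementary materials* at the end of the article.

## 2 Censored Quantile Residuals on a Transformed Time Scale

Let $\mathbf x_1,\dots,\mathbf x_n$ be fixed, with $n\ge2$. We observe independent pairs $(Y_i,\delta_i)$, where $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb 1(T_i\le C_i)$. Times are nonnegative and scaled so that the follow-up period is $[0,1]$. For constants $0<\gamma<1$, $L>0$ and $1\le p\le\infty$, we assume the following for every $\mathbf x$.

**(A1)** $T$ and $C$ are independent given $\mathbf x$, and $P(C\ge1|\mathbf x)\ge\gamma$.

**(A2)** On $[0,1)$, the law of $C$ given $\mathbf x$ has a density with $L^p$ norm at most $L$.

An atom of administrative censoring at time 1 is allowed. Small values of $p$ permit withdrawals to cluster sharply, at times that may differ between subjects. Below, $\|\cdot\|_\nu$ is the norm of $L^\nu[0,1]$.

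For $\Lambda>0$, call a continuous function $\psi:[0,\infty)\to[0,1]$ a *$\Lambda$-transformation* if $\psi(0)=0$, $\psi=1$ on $[1,\infty)$, and on $[0,1)$ it is continuously differentiable with $e^{\Lambda t}\psi'(t)$ positive and nonincreasing. Two examples are given, for $t<1$, by
$$\psi_1(t)=1-\exp\Big\{-\frac{(\Lambda+2)t}{1-t}\Big\},\qquad \psi_2(t)=\frac{1-e^{-\Lambda t}}{1-e^{-\Lambda}}.$$
Indeed, $(\log\psi_1')'=2/(1-t)-(\Lambda+2)/(1-t)^2\le-\Lambda$. Note that $\psi_1$ is infinitely differentiable on $\mathbb R$.

Consider one subject. Let $F$ be the distribution function of $\psi(T)$, let $H$ be the law of $\psi(C)$, and put $Z=\psi(Y)$. Fix $\tau_0\in(0,1]$ and an integer $m$, and set
$$h=\tau_0/m,\qquad \tau_k=(k-\tfrac12)h,\qquad \theta_k=\psi\{Q_{\tau_k}(\mathbf x)\},\qquad k=1,\dots,m.$$
By equivariance, $\theta_k\le u$ if and only if $\tau_k\le F(u)$.

A vector $q\in[0,1]^m$ of trial quantiles, not necessarily ordered, defines the step function $F_q(u)=h\,\#\{k:q_k\le u\}$. Its residuals are
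$$r_k=1-\tau_k-\mathbb 1(Z\ge q_k)-(1-\delta)\mathbb 1(Z<q_k)\frac{1-\tau_k}{1-\min\{F_q(Z),\tau_k\}}. \tag{1}$$
They do not involve $H$, and $|r_k|\le1$. Define
$$D=F_q-\min(F,\tau_0),\qquad \varepsilon(u)=\int_{[0,u)}|D|\,dH,\qquad J_k=[q_k\wedge\theta_k,\ q_k\vee\theta_k).$$
The first lemma shows that each residual points in the correct direction, apart from the feedback $\varepsilon$.

**Lemma 1.** *Under (A1), for every $k$ and every $u\in J_k$,*
$$\operatorname{sgn}(q_k-\theta_k)\,Er_k\ \ge\ \gamma|F(u)-\tau_k|-\varepsilon(u). \tag{2}$$

The second shows that a large $\Lambda$ makes the feedback small, even under heavy censoring.

**Lemma 2.** *Under (A2) with $1<p\le2$ and $\nu=p/(p-1)$, we have $\|\varepsilon\|_\nu^\nu\le(L^\nu/\Lambda)\|D\|_\nu^\nu$.*

## 3 Survival Function Estimation

Both of our estimators visit the subjects in order. At step $i$ they compute a vector $q^{(i)}$ from $\mathbf x_i$ and the first $i-1$ observations, and report
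$$\hat S_i(t)=1-F_{q^{(i)}}\{\psi(t)\},\qquad 0\le t<1. \tag{3}$$
This function is nonincreasing even when the fitted quantiles cross.

### 3.1 A Kernel Estimator

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)>0$ and RKHS $\mathcal H_K$. Take $m=\lceil\sqrt n\rceil$, $\eta=\gamma/32$ and $\lambda>0$. Each level $k$ carries a function $f_k$ and a kernel $P_k$, initially $f_k=0$ and $P_k=K/(\eta\lambda)$. Step $i$ is as follows.

1. Let $q_k$ be the point of $[0,1]$ nearest to $f_k(\mathbf x_i)$, and set $q^{(i)}=q$.
2. Let $q_{(1)}\le\dots\le q_{(m)}$ be the sorted values, with $q_{(0)}=0$ and $q_{(m+1)}=1$. Put
$$M_k=1\vee\max_{0\le j\le m+1,\ j\ne k}\frac{|q_{(j)}-q_{(k)}|}{h|j-k|},\qquad w_k=\frac{\eta}{M_k}.$$
3. Compute $r_k$ from (1). With $v_k=P_k(\mathbf x_i,\mathbf x_i)$, update
$$f_k\leftarrow f_k+\Big\{\frac{q_k-f_k(\mathbf x_i)}{v_k}-\frac{r_k}{1+w_kv_k}\Big\}P_k(\cdot,\mathbf x_i),\qquad
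P_k\leftarrow P_k-\frac{w_kP_k(\cdot,\mathbf x_i)P_k(\mathbf x_i,\cdot)}{1+w_kv_k}.$$

Here $M_k$ is a discrete Hardy–Littlewood maximal function of the fitted quantile increments. It takes the place of the reciprocal density in a Newton step.

### 3.2 Risk Bounds

Let $\mathbf K$ be the Gram matrix of the design, and put
$$\Delta(\lambda)=\log\det(\mathbf I+\mathbf K/\lambda),\qquad \Gamma(\lambda)=\Delta(\lambda)+2\int_1^{1/h}\Delta(\lambda z)\frac{dz}{z}.$$
Write $S^{0}=\max(S,1-\tau_0)$, which equals $S$ when $\tau_0=1$.

**Theorem 1.** *Assume (A1) and (A2) with $p\ge2$. Let $\psi$ be a $\Lambda$-transformation with $\Lambda\ge16L^2/\gamma^2$, and assume that*

**(A3)** *$\|\psi\circ Q_\tau\|_{\mathcal H_K}\le B_\psi$ for all $0<\tau<\tau_0$.*

*Then, for every design and every $\lambda>0$, the estimator of Section 3.1 satisfies*
$$\frac1n\sum_{i=1}^nE\int_0^1\{\hat S_i(t)-S^0(t|\mathbf x_i)\}^2\psi'(t)\,dt\ \le\ \frac1n\Big\{\frac{\lambda B_\psi^2}{2}+\frac{512\,\Gamma(\lambda)}{\gamma^2}+321\Big\}. \tag{4}$$

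Condition (A3) follows from assumptions on the untransformed curves. Fix $t_0\in(0,1)$ and define
$$R(\hat S)=\frac1n\sum_{i=1}^nE\int_0^{t_0}\{\hat S_i(t)-S^0(t|\mathbf x_i)\}^2dt.$$
Let $W^s$ be the $L^2$-Sobolev space of real order $s>d/2$ on $[0,1]^d$, normed so that $\|1\|_{W^s}=1$. The Sobolev model has $\tau_0=1$ and the following condition.

**(A4)** For every $\tau\in(0,1)$, $Q_\tau\wedge1=f_\tau\wedge1$ for some $f_\tau$ with $\|f_\tau\|_{W^s}\le B$.

**Corollary 1.** *Assume (A1) and (A2) with $p\ge2$, and take $\Lambda=16L^2/\gamma^2$. The following bounds are uniform over designs and over the laws satisfying the assumptions.*

*(a) Under (A4), the choices $\psi=\psi_1$, $\mathcal H_K=W^s$ and $\lambda=n^{d/(2s+d)}$ give $R(\hat S)\le Cn^{-2s/(2s+d)}$.*

*(b) Let $K_0$ be any kernel with $K_0(\mathbf x,\mathbf x)\le1$. Suppose that $Q_\tau\le1$ and $\|Q_\tau\|_{\mathcal H_{K_0}}\le B$ for $0<\tau<\tau_0$. Then $\psi=\psi_2$, $K=\exp(K_0)$ and $\lambda=\sqrt n$ give $R(\hat S)\le Cn^{-1/2}$, where $C$ depends only on $B$, $L$ and $\gamma$.*

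*(c) In (b), suppose also that the covariates lie in $[0,1]^d$ and that $K_0$ is the restriction of an entire function, as are the radial and linear kernels. Then $\lambda=1$ gives $R(\hat S)\le C(\log n)^{d+2}/n$, where $C$ may also depend on $d$, $K_0$ and $\tau_0$.*

The bound in (b) does not involve the covariate dimension.

### 3.3 The Minimax Rate

Let $R_n^*$ be the minimax value of $R(\hat S)$, with the infimum over all estimators based on the whole sample and the supremum over all laws satisfying (A1), (A2) and (A4). The *regular design* has $n=N^d$ points, at the centers of the $N^d$ equal subcubes of $[0,1]^d$. Put
$$\rho_n=n^{-2s/(2s+d)}+n^{-2(1-1/p)s/d},\qquad p^*=1+\frac d{2s}.$$

**Theorem 2.** *Let $s>d/2$, $B\ge1$ and $1\le p\le\infty$. There are positive constants $c$ and $C$, depending only on $(s,d,p,B,L,\gamma,t_0)$, such that the following hold.*

*(a) For the regular design and all large $n$, $R_n^*\ge c\rho_n$.*

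*(b) For every design, $R_n^*\le C\rho_n$ if $p\ge2$, or if $s<d$ and $p\ne p^*$.*

*(c) For every design, $R_n^*\le C\rho_n(\log n)^2$ if $s\le d$.*

The first term of $\rho_n$ is the uncensored rate, and the second is of larger order exactly when $p<p^*$. The second term has a simple origin. Between neighboring design points, a quantile curve can move undetected by about $n^{-s/d}$. A time window of that length can hold censoring probability of order $n^{-(1-1/p)s/d}$. The data do not reveal whether this censoring happens just before or just after an atom of deaths.

## 4 An Estimator for Concentrated Censoring

Let $1<p<2$ and $d/2<s\le d$. Take $\tau_0=1$ and $\psi=\psi_2$, with a large constant $\Lambda$ depending on $(p,L,\gamma)$. Let $m$ be the largest power of two not exceeding $n^{s/(2s+d)}$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$.

A ball of $W^s$ has metric entropy at most $C\sigma^{-d/s}$ at radius $\sigma$ in the supremum norm (Birman and Solomjak (1967)). Since $\psi$ is Lipschitz, there is for each dyadic $\sigma$ a set $\mathcal G_\sigma$ of $[0,1]$-valued functions, with $\log|\mathcal G_\sigma|\le C\sigma^{-d/s}$, that approximates every $\psi\circ Q_\tau$ allowed by (A4) uniformly within $\sigma$.

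For dyadic $a\ge h$, let $\sigma_a$ be the largest dyadic number not exceeding $(na^2)^{-s/d}$. A *test* $e=(a,\sigma,g,\pm)$ consists of such an $a$, a dyadic $\sigma\ge\sigma_a$, a function $g\in\mathcal G_\sigma$ and a sign. It defines
$$\phi_e(\mathbf x,y)=\pm\min\Big[1,\Big\{\frac{\pm(y-g(\mathbf x))}{\sigma}-2\Big\}_+\Big].$$
This test looks for an error of size $a$ in probability that persists for a time $\sigma$.

At each level $k$, give test $e$ the initial capital $V_{k,e}=a\sigma/(8|\mathcal G_\sigma|)$. These sum over $e$ to at most one. At step $i$, let $q_k$ be the smallest root in $[0,1]$ of
$$\sum_eV_{k,e}\,a_e\,\phi_e(\mathbf x_i,q_k)=0. \tag{5}$$
A root exists because the sum is continuous, nonpositive at 0 and nonnegative at 1. Report (3), compute (1), and update
$$V_{k,e}\leftarrow V_{k,e}\{1+\tfrac12\gamma a_e\phi_e(\mathbf x_i,q_k)r_k\}.$$
This estimator gives the upper bounds of Theorem 2 for $1<p<2$.

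## 5 Additional Issues

### 5.1 Random Covariates

Suppose that the covariates are independent copies of $\mathbf X$. Let $\hat S_i(t|\mathbf x)$ be the curve that step $i$ would report at $\mathbf x$, and put $\bar S=n^{-1}\sum_i\hat S_i$. The state before step $i$ is independent of $\mathbf X_i$, so Jensen's inequality gives
$$E\int_0^{t_0}\{\bar S(t|\mathbf X)-S^0(t|\mathbf X)\}^2dt\le E\,R(\hat S),$$
as in Cesa-Bianchi, Conconi and Gentile (2004). Hence the upper bounds of Corollary 1 and Theorem 2 hold for a new subject, under any covariate distribution.

### 5.2 Upper Quantiles

The Sobolev results do not require a largest estimable quantile level to be chosen. A curve $Q_\tau$ may exceed the follow-up period for some covariates and not for others. Because $\psi_1$ becomes constant smoothly, $\psi_1\circ Q_\tau$ is still smooth and is identifiable everywhere.

### 5.3 Computation

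Given the Gram matrix, each step in Section 3.1 takes $O(n^2)$ arithmetic operations per level, for a total of $O(n^{7/2})$. The estimator of Section 4 enumerates nets and does not run in polynomial time.

## 6 Discussion

Smooth quantile curves permit rate-optimal estimation of the CSF without a censoring model, provided that censoring is not too concentrated in time. For $d/2<s\le d$ and the regular design, we have located the boundary and found the cost of crossing it.

Several questions remain. For $s>d$, we show that censoring leaves the rate unchanged when $p\ge2$ and worsens it when $p<p^*$, but we do not determine the rate for $1<p<2$. Uniform consistency does hold there, since $W^s\subset W^d$. For a random design, close pairs of covariates may improve the second term of $\rho_n$. Our estimators use the smoothness and the constants in (A1) and (A2), and the constants in the unweighted bounds grow rapidly with $L/\gamma$. We have not studied data-driven tuning or numerical performance.

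## Supplementary Materials

Throughout, let $I(u)=\{k:u\in J_k\}$ and $A(u)=h|I(u)|$. An index $k$ is in $I(u)$ when exactly one of $q_k\le u$ and $\theta_k\le u$ holds. Also $F_\theta(u)=h\,\#\{k:\tau_k\le F(u)\}$. Therefore
$$|F_q-F_\theta|\le A,\qquad |F_\theta-\min(F,\tau_0)|\le h/2,\qquad |D|\le A+h/2. \tag{6}$$
A subscript $i$ refers to step $i$. Lemmas 1 and 2 are applied at that step conditionally on the earlier observations. The substitution $u=\psi(t)$ shows that the integral in (4) equals $\|D_i\|_2^2$. Hence
$$R(\hat S)\le\frac1{n\psi'(t_0)}\sum_iE\|D_i\|_2^2. \tag{7}$$

### S1 Proofs of Lemmas 1 and 2

Let $\pi(u)=(1-\tau_k)/[1-\min\{F_q(u),\tau_k\}]\in(0,1]$. When $C<1$, the events $T>C$ and $\psi(T)>\psi(C)$ coincide. By independence,
$$\begin{aligned}Er_k&=1-\tau_k-\{1-F(q_k-)\}H[q_k,1]-\int_{[0,q_k)}(1-F)\pi\,dH\\
&=H[q_k,1]\{F(q_k-)-\tau_k\}+\int_{[0,q_k)}\pi\,\{F-\min(F_q,\tau_k)\}\,dH.\end{aligned}$$
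Here $H[q_k,1]\ge\gamma$. On $[\theta_k,1)$ we have $F\ge\tau_k$, so the last integrand is nonnegative. On $[0,\theta_k)$ we have $F<\tau_k$, so its absolute value is at most $|D|$.

If $\theta_k\le u<q_k$, then $\tau_k\le F(u)\le F(q_k-)$ and the integral is at least $-\varepsilon(\theta_k)\ge-\varepsilon(u)$. If $q_k\le u<\theta_k$, then $F(q_k-)\le F(u)<\tau_k$ and the integral is at most $\varepsilon(q_k)\le\varepsilon(u)$. This proves Lemma 1.

For $t<1$, Hölder's inequality gives
$$\varepsilon\{\psi(t)\}^\nu\le L^\nu\int_0^t|D\{\psi(z)\}|^\nu dz.$$
Multiply by $\psi'(t)$, integrate, and use $\int_z^1\psi'(t)\,dt\le\psi'(z)/\Lambda$. This proves Lemma 2. ∎

### S2 Proof of Theorem 1

*Step 1: an energy identity.* For $y,z\in[0,1]^m$ with $z$ sorted, define
$$\mathcal E(y,z)=h\sum_k\int_{z_k}^{y_k}\{F_z(u)-\tau_k\}\,du.$$
Write the $k$th integral as an integral over $[0,1]$ against $\mathbb 1(z_k\le u)-\mathbb 1(y_k\le u)$. Since $h\sum_{k\le j}\tau_k=(hj)^2/2$, we get
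$$\mathcal E(y,z)=\tfrac12\|F_y-F_z\|_2^2+\chi(y),\qquad \chi(y)=\int_0^1\Big\{h\sum_k\tau_k\mathbb 1(y_k\le u)-\tfrac12F_y(u)^2\Big\}du. \tag{8}$$
Here $\chi(y)\ge0$, with equality for sorted $y$. This is a discrete form of the known relation between check loss and integrated squared error (Gneiting and Ranjan (2011)).

Put $\mathcal E=\mathcal E(q,\theta)$. The sign of $F_\theta(u)-\tau_k$ changes at $u=\theta_k$, so
$$\mathcal E=\int_0^1h\sum_{k\in I(u)}|F_\theta(u)-\tau_k|\,du.$$
The numbers $|F_\theta(u)-\tau_k|/h$ belong to $\{\frac12,\frac32,\dots\}$, and each value occurs at most twice. Any $j$ of them thus sum to at least $j^2/4$. Together with (6) and (8), this yields
$$\|A\|_2\le2\sqrt{\mathcal E},\qquad \|D\|_2\le\sqrt{2\mathcal E}+h/2. \tag{9}$$

*Step 2: the drift.* Lemma 2 with $p=2$ gives $\|\varepsilon\|_2\le\gamma\|D\|_2/4$. By (6), $|F-\tau_k|\ge|F_\theta-\tau_k|-h/2$. Integrate (2) over $J_k$, sum over $k$, and apply (9):
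$$\begin{aligned}h\sum_k(q_k-\theta_k)Er_k&\ge\gamma\big(\mathcal E-\tfrac h2\|A\|_2\big)-\|A\|_2\|\varepsilon\|_2\\
&\ge\gamma\big\{(1-2^{-1/2})\mathcal E-\tfrac54h\sqrt{\mathcal E}\big\}\ \ge\ \gamma\big(\mathcal E/4-10h^2\big).\end{aligned} \tag{10}$$

*Step 3: two properties of the weights.* We claim that
$$h\sum_k\frac{(q_k-\theta_k)^2}{M_k}\le8\mathcal E,\qquad h\,\#\{k:M_k>z\}\le\frac2z\quad(z\ge1). \tag{11}$$
Let $u\in[0,1)$ and $j=F_q(u)/h$, so that $q_{(j)}\le u<q_{(j+1)}$. If $j\ge k$, then $0\le u-q_{(k)}\le M_kh(j+1-k)$. If $j<k$, then $0<q_{(k)}-u\le M_kh(k-j)$. In both cases
$$|u-q_{(k)}|\le2M_k|F_q(u)-\tau_k|.$$
Let $q^*$ be the sorted version of $q$. Integration gives $h\sum_k(y_k-q_{(k)})^2/M_k\le4\mathcal E(y,q^*)$ for every $y\in[0,1]^m$. Apply this to $y=q$ and $y=\theta$. The first claim follows because (8) gives $\mathcal E(q,q^*)+\mathcal E(\theta,q^*)=\mathcal E$.

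For the second claim, consider the indices $k$ for which $q_{(j)}-q_{(k)}>zh(j-k)$ for some $j>k$. Take the smallest one, discard $k,\dots,j-1$, and repeat. The increments used sum to at most one, so at most $1/(zh)$ indices are discarded. The case $j<k$ is symmetric.

*Step 4: the recursion.* Fix a level $k$ and suppress it from the notation. Put
$$\varphi_i=K(\cdot,\mathbf x_i),\qquad \Sigma_i=\eta\lambda\,\mathrm{Id}+\sum_{j\le i}w_j\varphi_j\otimes\varphi_j,\qquad g=\psi\circ Q_{\tau_k}.$$
By the Sherman–Morrison formula, $P(\cdot,\mathbf x_i)=\Sigma_{i-1}^{-1}\varphi_i$ before step $i$. The update first projects $f$, in the $\Sigma_{i-1}$ norm, onto $\{f:0\le f(\mathbf x_i)\le1\}$, a convex set containing $g$. It then subtracts $r_i\Sigma_i^{-1}\varphi_i$. Consequently
$$\|f^{\rm new}-g\|_{\Sigma_i}^2\le\|f^{\rm old}-g\|_{\Sigma_{i-1}}^2+w_i(q_i-\theta_i)^2-2r_i(q_i-\theta_i)+\langle\varphi_i,\Sigma_i^{-1}\varphi_i\rangle.$$
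Let $\iota_i(w)=\log\{1+w_i\langle\varphi_i,\Sigma_{i-1}^{-1}\varphi_i\rangle\}$. Since $z/(1+z)\le\log(1+z)$, the last term in the display is at most $\iota_i(w)/w_i$. Summing over $i$ gives
$$\sum_i\Big\{r_i(q_i-\theta_i)-\frac{\eta(q_i-\theta_i)^2}{2M_i}\Big\}\le\frac{\eta\lambda B_\psi^2}2+\frac1{2\eta}\sum_iM_i\iota_i(w). \tag{12}$$

*Step 5: comparison with constant weights.* Regard $\iota_i$ as a function of an arbitrary nonnegative weight vector. It is nonincreasing in $w_j$ for $j\ne i$. The total
$$\sum_i\iota_i(w)=\log\det\Big\{\mathrm{Id}+(\eta\lambda)^{-1}\sum_jw_j\varphi_j\otimes\varphi_j\Big\}$$
is nondecreasing in every $w_j$. For any index set $U$, it follows that $\sum_{i\in U}\iota_i$ is nonincreasing in the weights outside $U$. It is nondecreasing in the weights inside $U$, because it equals the total minus the terms outside $U$.

Take $U=\{i:M_i>z\}$. Replacing all weights by $\eta/z$ raises those inside $U$ and does not raise the others. Hence
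$$\sum_{i:M_i>z}\iota_i(w)\le\sum_{i:M_i>z}\iota_i(\eta/z).$$
The numbers $\iota_i(\eta/z)$ do not depend on the level, and their sum over $i$ is $\Delta(\lambda z)$. Also $\sum_i\iota_i(w)\le\Delta(\lambda)$, because $w_i\le\eta$. Now restore $k$, write $M_{ik}=1+\int_1^{1/h}\mathbb 1(M_{ik}>z)\,dz$, and apply the second part of (11) for each $i$:
$$h\sum_k\sum_iM_{ik}\iota_{ik}\le\Delta(\lambda)+\int_1^{1/h}\sum_i\iota_i(\eta/z)\frac2z\,dz=\Gamma(\lambda). \tag{13}$$

*Step 6: conclusion.* Multiply (12) by $h$, sum over $k$, and take expectations. By (10), (11), (13) and $\eta=\gamma/32$,
$$\sum_i\gamma\Big(\frac{E\mathcal E_i}8-10h^2\Big)\le\frac{\gamma\lambda B_\psi^2}{64}+\frac{16\,\Gamma(\lambda)}\gamma.$$
Finally, $\|D_i\|_2^2\le4\mathcal E_i+h^2/2$ by (9), and $nh^2\le1$. This proves (4). ∎

### S3 Proof of Corollary 1

By (4) and (7), it suffices to bound $B_\psi$ and $\Gamma$.

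(a) Composition with a smooth function that vanishes at zero maps bounded subsets of $W^s(\mathbb R^d)\cap L^\infty$ to bounded subsets (Bahouri, Chemin and Danchin (2011), Theorem 2.87). Extension to $\mathbb R^d$ and Sobolev embedding therefore give (A3) for $\psi_1\circ Q_\tau=\psi_1\circ f_\tau$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf K$. Evaluation at the design points maps the unit ball of $W^s$ onto an ellipsoid with semi-axes $\sqrt{\mu_j}$. By the entropy bound quoted in Section 4, this ellipsoid is covered by $2^j$ balls of radius $C\sqrt n\,j^{-s/d}$. Projecting onto its first $j$ axes and comparing volumes gives $\mu_j\le Cnj^{-2s/d}$. Since $2s>d$,
$$\Delta(\lambda)\le\int_0^\infty\log(1+Cnz^{-2s/d}/\lambda)\,dz\le C'(n/\lambda)^{d/(2s)}$$
for all $\lambda>0$. The same bound, with a larger constant, then holds for $\Gamma$. This proves (a).

(b) If $\|f\|_{\mathcal H_{K_0}}\le B$, then $f^j$ has norm at most $B^j$ in the RKHS of $K_0^j$. As $K=\sum_jK_0^j/j!$, the power series of $1-e^{-\Lambda f}$ gives
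$$\|1-e^{-\Lambda f}\|_{\mathcal H_K}^2\le\sum_{j\ge1}\frac{(\Lambda B)^{2j}}{j!}\le e^{\Lambda^2B^2}.$$
Thus (A3) holds. Moreover $\Delta(\lambda)\le\operatorname{tr}(\mathbf K)/\lambda\le en/\lambda$, so $\Gamma(\lambda)\le3en/\lambda$.

(c) The functions $K(\cdot,\mathbf x')$, $\mathbf x'\in[0,1]^d$, are entire and uniformly bounded on compact complex sets. Truncating their Chebyshev expansions at degree $J$ in each variable leaves a uniform error of at most $Ce^{-J}$. Hence $\mathbf K$ is within $Cne^{-J}$, in operator norm, of a matrix of rank at most $(J+1)^d$. Taking $J=\lceil2\log n\rceil$ gives $\Delta(1)\le C(\log n)^{d+1}$. Finally, $\Gamma(1)\le\{1+2\log(1/h)\}\Delta(1)$. ∎

### S4 Proof of Theorem 2(b) and (c)

The case $p\ge2$ is Corollary 1(a), and the case $p=1$ is trivial. Let $1<p<2$, $s\le d$ and $\nu=p/(p-1)>2$, and use the estimator of Section 4. Put $\ell_n=1$ if $s<d$, and $\ell_n=\log n$ if $s=d$.

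*Step 1: one test.* By (5), the total capital at each level never changes. Each capital stays positive and hence never exceeds one. Apply $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, together with $\phi_e^2r^2\le|\phi_e|$. For every $k$ and $e$ we obtain
$$\sum_i\Big\{\phi_e(\mathbf x_i,q_{ik})r_{ik}-\frac{\gamma a}2|\phi_e(\mathbf x_i,q_{ik})|\Big\}\le\frac{C(\sigma^{-d/s}+\log n)}a. \tag{14}$$

*Step 2: summing over time scales.* Fix $k$, $a$ and a sign such that $\tau_k\pm a\in(0,1)$. Let $g^*=\psi\circ Q_{\tau_k\pm a}$. For each dyadic $\sigma\ge\sigma_a$, choose $g_\sigma\in\mathcal G_\sigma$ within $\sigma$ of $g^*$, and let $\phi_\sigma$ be the value of the test $(a,\sigma,g_\sigma,\pm)$ at the current step. Let $J^\pm$ be the possibly empty interval
$$J^+=[g^*(\mathbf x),q_k)\quad\text{or}\quad J^-=[q_k,g^*(\mathbf x)),$$
according to the sign. It is contained in $J_k$, and $|F-\tau_k|\ge a$ on it.

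If $\phi_\sigma\ne0$, then $|J^\pm|>\sigma$. If $|J^\pm|\ge4\sigma$, then $|\phi_\sigma|=1$. Therefore
$$|J^\pm|/8-\sigma_a\le\sum_\sigma\sigma|\phi_\sigma|\le2|J^\pm|.$$
When $J^\pm$ is nonempty, (2) at its left endpoint $u_0$ gives $\phi_\sigma Er_k\ge|\phi_\sigma|\{\gamma a-\varepsilon(u_0)\}$. Since $\varepsilon$ is nondecreasing, in all cases
$$\sum_\sigma\sigma\Big(\phi_\sigma Er_k-\frac{\gamma a}2|\phi_\sigma|\Big)\ge\int_{J^\pm}\Big(\frac{\gamma a}{16}-2\varepsilon\Big)du-\frac{\gamma a\sigma_a}2.$$

For the right side of (14), we use $\sigma_a\le n^{-s/(2s+d)}$ and $\sigma_a^{-d/s}\le Cna^2$ to get
$$\frac1a\sum_{\sigma\ge\sigma_a}\sigma(\sigma^{-d/s}+\log n)\le\frac{C\ell_n\sigma_a^{1-d/s}}a\le C\ell_n\,na\sigma_a.$$
Let $J_{ka}=J^+\cup J^-$, omitting a sign for which $\tau_k\pm a\notin(0,1)$. Combining the last two displays with (14) yields
$$\frac1n\sum_iE\int_{J_{ika}}\Big(\frac{\gamma a}{16}-2\varepsilon_i\Big)du\le C\ell_n\,a\,(na^2)^{-s/d}. \tag{15}$$

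*Step 3: summing over probability scales.* In this step the numbered constants depend only on $\nu$ and $\gamma$. Fix $u\in J_k$ and put $v_k=|F(u)-\tau_k|$. The point $u$ lies in $J_{ka}$ whenever $a<v_k$, and only if $a\le v_k$. Since $\nu>2$,
$$\sum_{a:u\in J_{ka}}a^{\nu-1}\ge(v_k/2)^{\nu-1}-h^{\nu-1},\qquad\sum_{a:u\in J_{ka}}a^{\nu-2}\le C_1v_k^{\nu-2}.$$
Young's inequality now gives
$$\sum_{a:u\in J_{ka}}a^{\nu-2}\Big(\frac{\gamma a}{16}-2\varepsilon\Big)\ge c_2v_k^{\nu-1}-C_2(h^{\nu-1}+\varepsilon^{\nu-1}).$$
The levels are spaced by $h$. Thus, if $A(u)\ge4h$, at least half of the indices in $I(u)$ have $v_k\ge A(u)/8$. In all cases $h\sum_{k\in I(u)}v_k^{\nu-1}\ge c_3A(u)^\nu-C_3h^\nu$. Sum over $k\in I(u)$, apply Young's inequality to $A(h^{\nu-1}+\varepsilon^{\nu-1})$, use (6), and integrate over $u$:
$$h\sum_k\sum_aa^{\nu-2}\int_{J_{ka}}\Big(\frac{\gamma a}{16}-2\varepsilon\Big)du\ge c_4\|D\|_\nu^\nu-C_4(h^\nu+\|\varepsilon\|_\nu^\nu).$$
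Choose $\Lambda=2C_4L^\nu/c_4$. By Lemma 2, the right side is at least $\frac12c_4\|D\|_\nu^\nu-C_4h^\nu$.

*Step 4: conclusion.* Step 3 and (15) give
$$\frac1n\sum_iE\|D_i\|_\nu^\nu\le Ch^\nu+C\ell_n\,n^{-s/d}\sum_{a\ge h}a^{\nu-1-2s/d}.$$
The exponent of $a$ vanishes exactly when $p=p^*$, and the sum is then $O(\log n)$. Otherwise the sum is of the order of its first or last term. Since $h^{1+2s/d}\asymp n^{-s/d}$, the right side is at most $C\ell_n(h^\nu+n^{-s/d})$, with one more factor $\log n$ when $p=p^*$. By Jensen's inequality,
$$\frac1n\sum_iE\|D_i\|_2^2\le\Big(\frac1n\sum_iE\|D_i\|_\nu^\nu\Big)^{2/\nu}.$$
As $h^2+n^{-2s/(d\nu)}\asymp\rho_n$, both claims follow from (7). ∎

### S5 Proof of Theorem 2(a)

Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Divide $[0,1]^d$ into $J^d$ equal cubes with centers $\mathbf z_j$. For signs $\omega_j$, put
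$$f_\omega(\mathbf x)=c_0J^{-s}\sum_j\omega_j\zeta\{J(\mathbf x-\mathbf z_j)\}.$$
The supports are disjoint, so the Sobolev norm of each integer order $l$ is at most $C_lc_0J^{l-s}$. By interpolation, a small $c_0\le t_0/8$ ensures $\|f_\omega\|_{W^s}\le\frac14$ for all $J$ and $\omega$.

*The first term.* Take $C\equiv1$ and $T=t_0/2+f_\omega(\mathbf x)+t_0\xi/8$, where $\xi$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. Then (A1), (A2) and (A4) hold. Since $\int_0^{t_0}S(t|\mathbf x)\,dt=t_0/2+f_\omega(\mathbf x)$, every CSF estimator yields an estimator of $f_\omega$ whose mean squared error over the design is at most $R(\hat S)$.

Let $J=\lfloor n^{1/(2s+d)}\rfloor$. For large $n$, each cube contains of order $nJ^{-d}$ design points, and its bump equals one at a fixed proportion of them. The square root of the error density is Lipschitz with compact support. Changing one sign therefore changes the law of the sample by a squared Hellinger distance of at most $Cc_0^2nJ^{-d-2s}$, which is below one for small $c_0$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) shows that, for some $\omega$, any estimator misidentifies a fixed proportion of the signs in expectation. Hence $R_n^*\ge cJ^{-2s}\ge cn^{-2s/(2s+d)}$.

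*The second term.* Now take $J=N$, so that $f_\omega(\mathbf x_j)=\sigma\omega_j$ with $\sigma=c_0n^{-s/d}$. Put
$$t_1=t_0/2,\qquad b=\tfrac14\min\{1-\gamma,\ L\sigma^{1-1/p}\}.$$
Let $T=t_1+f_\omega(\mathbf x)$ with probability $\alpha$, and $T=t_0$ otherwise. Each quantile curve is $t_1+f_\omega$ or the constant $t_0$, so (A4) holds. In cube $j$, independently of $T$, let $C$ be uniform on $(t_1-\sigma/2,t_1+\sigma/2)$ with probability $\beta_{\omega_j}$, and let $C=1$ otherwise. Conditions (A1) and (A2) hold whenever $\beta_\pm\le4b$.

Draw the signs independently with $P(\omega_j=1)=\kappa$, and consider two priors.

| Prior | $\alpha$ | $\kappa$ | $\beta_+$ | $\beta_-$ |
|---|---|---|---|---|
| 0 | $1/2$ | $1/2$ | $0$ | $4b$ |
| 1 | $1/\{2(1-b)\}$ | $(1+b)/2$ | $2b/(1+b)$ | $0$ |

Each cube contains one subject, so the observations remain independent after averaging over the signs. Under either prior, a subject

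* is seen to die at $t_1-\sigma$ with probability $(1-\kappa)\alpha=\frac14$;
* is seen to die at $t_1+\sigma$ with probability $\kappa\alpha(1-\beta_+)=\frac14$;
* is censored, uniformly on the window, with probability $\kappa\beta_++(1-\kappa)(1-\alpha)\beta_-=b$;
* is otherwise seen to die at $t_0$.

The sample therefore has exactly the same law under the two priors. However, $S(t|\mathbf x)=1-\alpha$ on $(t_1+\sigma,t_0)$, an interval of length at least $t_0/4$, and the two values of $\alpha$ differ by at least $b/2$. For any estimator, the average of the two Bayes risks is thus at least $(t_0/4)(b/4)^2$. Hence $R_n^*\ge cn^{-2(1-1/p)s/d}$, which completes the proof. ∎
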